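# Monotone Concave Operators: A short proof of the uniqueness theorem, with applications to the Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, direct proof of the uniqueness and convergence theorem for monotone concave operators of Le Van, Morhaim and Vailakis (2008), under its original hypotheses. Uniqueness and convergence follow from one inequality, which also bounds the number of iterations needed for a given accuracy. We then give short proofs of corrected versions of their four theorems on the Bellman equation. The corrections concern the compact sets that exhaust the state space, the semicontinuity of the initial function, and the behavior of the upper bound. Examples show that the printed statements need correction.

Keywords: Concave Operators; Dynamic Programming; Bellman Equation
JEL Classification: C61

## 1 Introduction

When returns are unbounded, the Bellman operator cannot be treated as a contraction on the space of bounded functions. Le Van and Morhaim (2002) met this difficulty with transversality conditions, and Rincón-Zapatero and Rodríguez-Palmero (2003) with local contractions. Le Van, Morhaim and Vailakis (2008), henceforth LMV, connected these approaches through an abstract theorem. It says that a fixed point of a monotone concave operator attracts every function lying between two positive multiples of it. This is their Theorem 2.1, the central result of their paper and the main subject of ours.

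Results of this kind go back to Krasnosel'skii (1964), and we know three ways of proving them. The first introduces the metric of Thompson (1963) and uses a stability theorem for generalized contractions; see Chen (2000).

The second iterates a continuous scalar function that measures concavity. LMV construct two such functions, prove that they are continuous and iterate both. They obtain uniqueness by a separate extremal argument. Jaśkiewicz and Nowak (2026), following Marinacci and Montrucchio (2019), and Khachatryan (2026) also iterate a scalar function, and include its continuity in their definitions.

The third, which is the shortest known to us, is the classical argument for $u_0$-concave operators (Krasnosel'skii 1964, Chapter 6). One introduces the best constants $t_n$ in $T^nf\ge t_n\widehat f$, shows that they increase, and derives a contradiction if their limit is below one. A second argument handles the bound from above.

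Our proof keeps one idea from the classical argument: the gain from concavity at one scale persists at all smaller scales. What changes is that we fix the desired accuracy $\theta<1$ first and work with an arbitrary orbit. This gives
$$T^n(q^n\theta h)\ge\theta\,T^nh\quad\text{for all } h \text{ and } n,$$
with an explicit $q<1$. Since $h$ is arbitrary, this one inequality yields the lower bound, the upper bound and uniqueness. No metric, auxiliary function, best constant or argument by contradiction is needed.

For the Bellman equation, the closest earlier work is Kamihigashi (2014). He obtains uniqueness and pointwise convergence from below by comparing functions along feasible paths. We combine that comparison with the half-relaxed limits of Barles and Perthame (1987). When returns are unbounded from below, this gives continuity and uniform convergence on compact sets in a single step. It dispenses with the topology of the space of paths and with the results that LMV import from the papers of 2002 and 2003.

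Section 2 proves the abstract theorem at full strength. Section 3 treats the four applications, with the same theorem numbers as in LMV. These are not true in their printed generality, and we prove them with the following changes.

- Theorems 3.1 and 3.2 assume that the exhausting compact sets are compatible with the topology of the state space.
- Theorem 3.3(ii) assumes that the initial function is upper semicontinuous.
- Theorem 3.4 assumes that the upper bound is bounded near the origin. Its conclusion is then equivalent to an additional transversality condition.

The Appendix contains two auxiliary proofs and the counterexamples.

## 2 A Fixed Point Theorem

Let $Y$ be a nonempty set and $P^+(Y)$ the set of functions from $Y$ to $[0,\infty)$, ordered pointwise. Let $SB^+(Y)$ consist of those $f$ with $\inf f>0$ and $\sup f<\infty$. For an operator $T:P^+(Y)\to P^+(Y)$, consider two properties.

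**(P.1)** For each $\alpha\in(0,1)$ there is $\gamma\in(\alpha,1]$ with $T(\alpha f)\ge\gamma Tf$ for all $f$.

**(P.2)** For each $\alpha>1$ there is $\gamma\in[1,\alpha)$ with $T(\alpha f)\le\gamma Tf$ for all $f$.

LMV print $\alpha\in(0,1]$ in (P.1). The value $\alpha=1$ has to be omitted, since $(1,1]$ is empty.

**Theorem 2.1. [Uniqueness]** *Let $T:P^+(Y)\to P^+(Y)$ be increasing.*

*(i) (P.1) holds if and only if (P.2) holds.*

*Suppose from now on that (P.1) holds.*

*(ii) An order interval $[\alpha f,f]$ with $0<\alpha<1$, or $[f,\alpha f]$ with $\alpha>1$, contains at most one fixed point.*

*(iii) If $T\widehat f=\widehat f$ and $\alpha f\le\widehat f\le\alpha'f$ for some $0<\alpha<1<\alpha'$, then $T^nf\to\widehat f$ uniformly on every set on which $\widehat f$ is bounded.*

*(iv) A set $A(Y)\subseteq SB^+(Y)$ contains at most one fixed point. If it contains one, $\widehat f$, then $T^nf\to\widehat f$ uniformly on $Y$ for every $f\in A(Y)$.*

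**Proof.** Replacing $f$ by $f/\alpha$ turns $T(\alpha f)\ge\gamma Tf$ into $T(\alpha^{-1}f)\le\gamma^{-1}Tf$, and the substitution is reversible. This proves (i).

Fix $\theta\in(0,1)$. Let $\gamma$ be the constant that (P.1) assigns to $\theta$, and put $q=\theta/\gamma<1$. For any $h\in P^+(Y)$ and $k\ge1$, using (P.1) first at $q^k$ and then at $\theta$ gives
$$T(q^k\theta h)\ \ge\ q^k\,T(\theta h)\ \ge\ q^k\gamma\,Th\ =\ q^{k-1}\theta\,Th.$$
Each application of $T$ thus removes one factor $q$. Since $T$ is increasing,
$$T^n(q^n\theta h)\ \ge\ \theta\,T^nh.\tag{1}$$

Call $f$ and $g$ *comparable* if $f\ge\delta g$ and $g\ge\delta f$ for some $\delta>0$. In that case, as soon as $q^n\le\delta$, inequality (1) with $h=g$ and with $h=f$ gives
$$\theta\,T^ng\ \le\ T^nf\ \le\ \theta^{-1}\,T^ng.\tag{2}$$

Taking $g=\widehat f$, we get $|T^nf-\widehat f|\le(\theta^{-1}-1)\widehat f$ for all large $n$. As $\theta$ is arbitrary, this proves (iii). In particular, comparable fixed points are equal. Any two members of an interval in (ii) are comparable, and any two members of $SB^+(Y)$ are comparable and bounded. This proves (ii) and (iv). ■

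**Remark 2.1.** (i) The accuracy (2) is reached once $n\ge\ln(1/\delta)/\ln(\gamma/\theta)$.

(ii) The proof is unchanged if $T$ is a self-map of a subset of $P^+(Y)$ that is closed under multiplication by positive constants, such as $SB^+(Y)$.

For completeness we record the companion existence result with LMV's own argument, which needs no simplification. For a topological space $Y$, let $B^+(Y)$ be the set of members of $P^+(Y)$ that are bounded on compact sets.

**Theorem 2.2. [Existence]** *Let $T:P^+(Y)\to P^+(Y)$ be increasing, with $\liminf_nTh_n\ge Th$ whenever $h_n\to h$ pointwise in $P^+(Y)$. Let $f_1\le Tf_1$. If $\widehat f=\lim_nT^nf_1$ is finite, it is a fixed point. If $f_1\le f_2$ and $Tf_2\le f_2$ for some $f_2\in B^+(Y)$, then $\widehat f$ is finite and lies in $B^+(Y)$.*

**Proof.** The iterates increase, so $T^{n+1}f_1\le T\widehat f$ and hence $\widehat f\le T\widehat f$. The hypothesis on limits gives the reverse inequality. In the last assertion, all the iterates are at most $f_2$. ■

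## 3 Applications to Dynamic Programming

Let $X$ be a topological space, $\Gamma$ a correspondence from $X$ to $X$, $F:\operatorname{graph}\Gamma\to[-\infty,\infty)$ a return function, and $\beta\in(0,1)$.

**Assumption (H1).** $\Gamma$ is continuous, with nonempty compact values.

**Assumption (H2).** $e^F$ is continuous, where $e^{-\infty}=0$.

Let $\Pi(x_0)$ be the set of feasible paths from $x_0$, that is, sequences with $x_{t+1}\in\Gamma(x_t)$ for all $t$. Along such a path put
$$R_t=\exp\sum_{s<t}\beta^sF(x_s,x_{s+1}).$$
As the formulation of the problem presupposes, we assume that $R_\infty=\lim_tR_t$ exists in $[0,\infty]$. This is automatic in Section 3.1. Let $\Pi^0(x_0)$ be the set of paths with $R_\infty>0$.

The multiplicative value function and Bellman operator, written $\widehat V$ and $\widehat T$ in LMV, are
$$V(x_0)=\sup_{\Pi(x_0)}R_\infty,\qquad Tf(x)=\sup_{y\in\Gamma(x)}e^{F(x,y)}f(y)^\beta.$$
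The operator is increasing and satisfies $T(\alpha f)=\alpha^\beta Tf$. If $V$ is finite, then $TV=V$, as one sees by taking suprema in
$$R_\infty(x_0,x_1,\dots)=e^{F(x_0,x_1)}R_\infty(x_1,x_2,\dots)^\beta.$$

We use Berge's maximum theorem: under (H1), the maximum over $\Gamma(x)$ of a continuous real function on $\operatorname{graph}\Gamma$ is continuous in $x$ (Aliprantis and Border 2006, Theorem 17.31). Thus $T$ preserves continuity.

If the iterates of $h\in P^+(X)$ are finite, the definition of $T$ gives, along every feasible path,
$$R_t\,h(x_t)^{\beta^t}\le T^th(x_0).\tag{3}$$
When $Th\le h$, the right side is at most $h(x_0)$. For the opposite comparison we use a transversality condition on $h$:
$$\limsup_tR_t\,h(x_t)^{\beta^t}\le V(x_0)\quad\text{along every feasible path.}\tag{U}$$
It holds, in particular, if $\limsup_th(x_t)^{\beta^t}\le1$ along every feasible path. The next lemma is the usual verification argument; compare Stokey and Lucas (1989, Theorem 4.3) and Kamihigashi (2014).

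**Lemma 3.1.** *If $h\in P^+(X)$ satisfies (U) and $h\le Th$, then $h\le V$.*

**Proof.** See Section 4.1. ■

**Proposition 3.1.** *Let $X$ be a metric space and assume (H1)–(H2). Let $f,\ell,g\in P^+(X)$ satisfy $\ell\le T^nf\le g$ for all $n$, and suppose that:*

*(a) $g$ is upper semicontinuous and satisfies (U);*

*(b) $\ell$ is lower semicontinuous, and $V\le h$ for every $h\in P^+(X)$ with $\ell\le h$ and $Th\le h$.*

*Then $V$ is finite and continuous, and $T^nf\to V$ uniformly on compact sets.*

**Proof.** See Section 4.2. ■

### 3.1 Returns bounded from below

Here $X$ is the union of an increasing sequence of nonempty compact sets $K_j$.

**Assumption (H2′).** $F$ is real-valued and continuous.

**Assumption (H3).** $\Gamma(K_j)\subseteq K_j$ for all $j$.

**Assumption (K).** Every compact set lies in some $K_j$, and a real function that is continuous on each $K_j$ is continuous on $X$.

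Assumption (K) holds whenever the interiors of the $K_j$ cover $X$. Let $\lambda_j$ and $\mu_j$ be the minimum and maximum of $F(x,y)$ over $x\in K_j$ and $y\in\Gamma(x)$. Let $C^{++}(X)$ be the set of strictly positive continuous functions.

**Theorem 3.1.** *Assume (H1), (H2′), (H3) and (K), and put*
$$A(X)=\{f\in B^+(X):\ e^{\lambda_j/(1-\beta)}\le f\le e^{\mu_j/(1-\beta)}\text{ on }K_j\text{ for all }j\}.$$
*Then $V$ belongs to both $A(X)$ and $C^{++}(X)$, and is the only fixed point of $T$ in either set. For every $f$ in either set, $T^nf\to V$ uniformly on compact sets.*

**Proof.** Paths from $K_j$ remain in $K_j$, so $V\in A(X)$. For the same reason $T$ acts on $SB^+(K_j)$, where it satisfies (P.1) with $\gamma=\alpha^\beta$. By Theorem 2.1(iv) and Remark 2.1(ii), $T^nf\to V$ uniformly on $K_j$ for every $f\in A(X)\cup C^{++}(X)$. This gives uniqueness. The functions $T^n1$ are continuous, so $V$ is continuous on each $K_j$. Now apply (K). ■

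To allow the state to grow, put $\psi(x)=\max_{y\in\Gamma(x)}F(x,y)$ and $m_j=\sum_{t\ge0}\beta^t\max_{K_{j+t}}|\psi|$.

**Assumption (H3′).** $\Gamma(K_j)\subseteq K_{j+1}$ for all $j$, and $m_1<\infty$.

**Theorem 3.2.** *Assume (H1), (H2′), (H3′) and (K), and put*
$$A(X)=\{f\in B^+(X):\ e^{-m_j}\le f\le e^{m_j}\text{ on }K_j\text{ for all }j\}.$$
*Then $V$ is continuous and is the only fixed point of $T$ in $A(X)$. For every $f\in A(X)$, $T^nf\to V$ uniformly on compact sets.*

**Proof.** A path from $K_j$ has $x_t\in K_{j+t}$, so $R_\infty\le e^{m_j}$. If it maximizes the current return at each date, then $R_\infty\ge e^{-m_j}$. Hence $V\in A(X)$.

Let $f\in A(X)$. On $K_{j+n}$ we have $e^{-2m_{j+n}}V\le f\le e^{2m_{j+n}}V$. Each application of $T$ raises the two constants to the power $\beta$ and lowers the index of the set by one. Therefore
$$|\ln T^nf-\ln V|\le2\beta^nm_{j+n}\quad\text{on }K_j.$$
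The number $\beta^nm_{j+n}$ is a tail of the series defining $m_j$, so it tends to zero. Since $1\in A(X)$, the proof ends as that of Theorem 3.1. ■

**Remark 3.1.** The last estimate is the local contraction estimate of Rincón-Zapatero and Rodríguez-Palmero (2003) and Matkowski and Nowak (2011).

Assumption (K) is not stated in LMV. Without it, our proofs still show that any fixed point in the given classes equals $V$, with continuity and uniform convergence on each $K_j$. Continuity on $X$ can fail, however (Section 4.3).

### 3.2 Returns unbounded from below

#### 3.2.1 Unbounded total discounted returns

**Assumption (H3″).** (a) $X$ lies in a Banach space and is the union of an increasing sequence of nonempty compact convex sets $K_j$.

(b) $\Gamma_j(x):=\Gamma(P_jx)\subseteq\Gamma(x)$ for all $x$ and $j$, where $P_j$ is the projection onto $K_j$, understood to be a continuous map.

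(c) For each $x_0$ and each path in $\Pi^0(x_0)$ there is a point $a\in\Gamma(a)$ such that $a\in\Gamma(x_t)$ for all large $t$ and $\beta^t\min\{0,F(x_t,a)\}\to0$.

Let $T_j$ be the operator built from $\Gamma_j$. Under (H1) and (H2′) it has exactly one fixed point $\widehat f_j$ in $C^{++}(X)$. Indeed, all values of $\Gamma_j$ lie in the compact set $\Gamma(K_j)$. Theorem 3.1 gives a unique positive continuous fixed point on that set, and the equation $f=T_jf$ extends it to $X$.

**Assumption (H4).** Some upper semicontinuous $g\in P^+(X)$ satisfies $\widehat f_j\le g$ for all $j$, and $\limsup_tg(x_t)^{\beta^t}\le1$ along every feasible path.

Let $A(X)$ be the set of $f\in B^+(X)$ such that, for all $x_0$,
$$\limsup_tf(x_t)^{\beta^t}\le1\ \text{ on }\Pi(x_0),\qquad\lim_tf(x_t)^{\beta^t}=1\ \text{ on }\Pi^0(x_0).$$

**Theorem 3.3.** *Assume (H1), (H2′), (H3″) and (H4).*

*(i) $V$ is continuous and is the only fixed point of $T$ in $A(X)$.*

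*(ii) $T^nf\to V$ uniformly on compact sets if $f$ is one of the $\widehat f_j$, and also if $f\in A(X)$ is upper semicontinuous and $Tf\le f$.*

**Proof.** Take a path in $\Pi^0(x_0)$ and a point $a$ as in (c). For large $t$, the path $(x_0,\dots,x_t,a,a,\dots)$ is feasible and has value
$$R_t\exp\Big(\beta^tF(x_t,a)+\frac{\beta^{t+1}}{1-\beta}F(a,a)\Big).$$
The lower limit of these values is at least $R_\infty$. So it suffices to use eventually constant paths in the definition of $V$.

Along an eventually constant path, $h(x_t)^{\beta^t}\to1$ for every strictly positive $h\in P^+(X)$. By (3), $V\le h$ whenever such an $h$ satisfies $Th\le h$. An eventually constant path also lies in some $K_j$, and is then feasible for $\Gamma_j$. By (3) for $T_j$, its value is at most $\widehat f_j(x_0)$. Hence $V\le g$.

Since $\widehat f_j=T_j\widehat f_j\le T\widehat f_j$ and $\widehat f_j\le g$, Lemma 3.1 gives $\widehat f_j\le V$. Therefore
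$$\widehat f_j\le T^n\widehat f_j\le V\le g.$$
Proposition 3.1 with $\ell=\widehat f_j$ shows that $V$ is continuous and proves (ii) for $\widehat f_j$.

On a path in $\Pi^0(x_0)$ we have $V(x_t)^{\beta^t}\ge R_\infty/R_t\to1$. Together with $V\le g$, this gives $V\in A(X)$.

Finally, let $f\in A(X)$ satisfy $Tf\le f$. Then $V\le f$ by (3). If $Tf=f$, Lemma 3.1 gives $f=V$. If $f$ is upper semicontinuous, Proposition 3.1 applies with the bounds $V\le T^nf\le f$. ■

**Remark 3.2.** The statement in LMV cites (H2) and (H3′). We read these as (H2′) and (H3″), the assumptions under which their functions $\widehat f_j$, and hence (H4), are defined. They also assert pointwise convergence in (ii) without semicontinuity of $f$. That assertion is false (Section 4.4).

#### 3.2.2 Unbounded period returns

**Assumption (H3‴).** (a) $X=\mathbb R^d_+$, $\Gamma(0)=\{0\}$, $F(0,0)=-\infty$, and $\Pi^0(x_0)\ne\emptyset$ for $x_0\ne0$.

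(b) There are $f_1,f_2\in P^+(X)$, continuous away from $0$, with $f_1\le Tf_1\le Tf_2\le f_2$ and $f_2(0)=0$. For $i=1,2$ and every $x_0$, $f_i(x_t)^{\beta^t}\to1$ on $\Pi^0(x_0)$.

LMV conclude from (H1), (H2) and (H3‴) that $V$ is the only fixed point in $[f_1,f_2]$ that is continuous away from $0$, and that it attracts this interval pointwise. Both conclusions can fail (Section 4.5). The next theorem identifies exactly what is missing when $f_2\in B^+(X)$, a condition already required by the proposition on which their proof rests.

**Theorem 3.4.** *Assume (H1), (H2) and (H3‴), and let $f_2$ be bounded near $0$. Then $T^nf\to V$ pointwise for all $f\in[f_1,f_2]$ if and only if $f_2$ satisfies (U). In that case $V$ is continuous on $X$, it is the only fixed point in $[f_1,f_2]$, and the convergence is uniform on compact sets.*

**Proof.** If $T^nf_2\to V$, then (3) gives (U).

Conversely, assume (U). Put $g=f_2$ away from $0$ and $g(0)=\limsup_{x\to0}f_2(x)$. Then $g$ is upper semicontinuous. It satisfies (U), because $R_t$ is eventually zero on a path that reaches $0$. The function $f_1$ is lower semicontinuous, since $f_1(0)=0$. If $f_1\le h$ and $Th\le h$, then (3) and (H3‴)(b) give $V\le h$.

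As $T$ maps $[f_1,f_2]$ into itself, Proposition 3.1 with $\ell=f_1$ applies to every $f$ in this interval. The limit $V$ lies in the interval, and convergence implies uniqueness. ■

## 4 Appendix: Proofs and Examples

### 4.1 Lemma 3.1

**Proof.** Fix $x_0$ and $c>1$. Since $h\le Th$, we can successively choose $x_{t+1}\in\Gamma(x_t)$ with $h(x_t)\le c\,e^{F(x_t,x_{t+1})}h(x_{t+1})^\beta$. Then, for every $t$,
$$h(x_0)\le c^{1/(1-\beta)}R_t\,h(x_t)^{\beta^t}.$$
Let $t\to\infty$, use (U), and let $c\downarrow1$. ■

### 4.2 Proposition 3.1

**Proof.** Let $L(x)$ be the set of cluster points of all sequences $T^{n_k}f(z_k)$ with $n_k\to\infty$ and $z_k\to x$. By semicontinuity these sequences are bounded, and $L(x)\subseteq[\ell(x),g(x)]$. Put $\underline f(x)=\inf L(x)$ and $\overline f(x)=\sup L(x)$.

Let $c\in L(x)$, say $c=\lim_kT^{n_k}f(z_k)$. For any $y_k\in\Gamma(z_k)$,
$$T^{n_k}f(z_k)\ge e^{F(z_k,y_k)}\big(T^{n_k-1}f(y_k)\big)^\beta.\tag{4}$$
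Given $y\in\Gamma(x)$, lower hemicontinuity lets us choose $y_k\to y$, which gives $c\ge e^{F(x,y)}\underline f(y)^\beta$. Hence $c\ge T\underline f(x)$.

Now choose $y_k$ so that the two sides of (4) differ by at most $1/k$. By upper hemicontinuity and the compactness of $\Gamma(x)$, a subsequence of $(y_k)$ converges to a point of $\Gamma(x)$. This gives $c\le T\overline f(x)$.

Thus $T\underline f\le\underline f$ and $\overline f\le T\overline f$. Since $\overline f\le g$ satisfies (U), Lemma 3.1 and (b) give $\overline f\le V\le\underline f$. So $V$ is finite, and
$$T^{n_k}f(z_k)\to V(x)\quad\text{whenever }n_k\to\infty\text{ and }z_k\to x.\tag{5}$$

In particular $T^nf\to V$ pointwise. Given $z_k\to x$, choose $n_k\ge k$ with $|T^{n_k}f(z_k)-V(z_k)|\le1/k$. Then (5) gives $V(z_k)\to V(x)$, so $V$ is continuous.

If convergence were not uniform on some compact set, there would be $n_k\to\infty$ and $z_k\to x$ with $|T^{n_k}f(z_k)-V(z_k)|$ bounded away from zero. This is impossible, since both terms tend to $V(x)$. ■

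### 4.3 An example for Theorems 3.1 and 3.2

Let $X=\{*\}\cup\{0,1,2,\dots\}^2$. The pairs $(k,m)$ are isolated, and the sets $\{*\}\cup\{(k,m):m\ge M\}$ form a neighborhood base at $*$. Let $\Gamma$ send $(k,m)$ to $(k,m-1)$ for $m\ge1$, and send $(k,0)$ and $*$ to $*$. The return is $\beta^{-k}$ at the state $(k,0)$ and zero elsewhere.

Then (H1) and (H2′) hold. The finite sets $K_j=\{*\}\cup\{(k,m):k,m\le j/2\}$ satisfy (H3). They also satisfy (H3′), because $|\psi|\le\beta^{-j/2}$ on $K_j$. But $(k,k)\to*$, while $V(k,k)=e$ and $V(*)=1$. So $V$ is discontinuous.

### 4.4 An example for Theorem 3.3

Let $X$ be the Euclidean plane and $B$ its closed unit disc. Let $\Gamma(x)$ be the union of $B$ and the segment $[0,2x]$. Take $F=0$, $\beta=1/2$ and $K_j=2^jB$. Then (H1), (H2′), (H3′), (H3″) and (H4) hold, with $a=0$ and $\widehat f_j=g=V=1$.

Choose distinct rays $D_1,D_2,\dots$ from the origin. Put $w(x)=\max\{1,\min\{|x|,k\}\}$ on $D_k$ and $w=1$ elsewhere, and let $f=e^w$. Then $f\in B^+(X)$. Also $Tf\le f$, because $\sup_{\Gamma(x)}w=w(2x)\le2w(x)$.

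A path that visits $B$ finitely often ends on a single ray, where $w$ is bounded. On any other path, the nonincreasing sequence $2^{-t}\max\{1,|x_t|\}$ tends to zero. In both cases $2^{-t}w(x_t)\to0$, so $f\in A(X)$.

However, the points reachable from $0$ in $n\ge1$ steps form the disc $2^{n-1}B$. Hence $T^nf(0)=e^{1/2}$ for all $n\ge1$, whereas $V(0)=1$.

### 4.5 An example for Theorem 3.4

Let $X=\mathbb R_+$, $\beta=1/2$, $\Gamma(x)=\{x,2x\}$, $F(0,0)=-\infty$, and
$$F(x,y)=\ln x-\tfrac12\ln y+x-y\qquad(x>0).$$
Assumptions (H1), (H2) and (H3‴)(a) hold. For $f(x)=xe^{w(x)}$ we have
$$Tf(x)=x\exp\max\{\tfrac12w(x),\ \tfrac12w(2x)-x\}.$$
The choices $w_1=0$ and $w_2(x)=x\log_2\max\{1,x\}$ therefore give two distinct continuous fixed points $f_1\le f_2$, both vanishing at $0$.

It remains to check the limits in (H3‴)(b). On a path from $x_0>0$ we have $x_0\le x_t\le2^tx_0$. So $2^{-t}\ln x_t\to0$, and the logarithmic terms of the total return are absolutely summable. The other terms are nonpositive, so $R_\infty$ exists.

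The sequence $z_t=2^{-t}x_t$ is nonincreasing, and
$$\sum_{t<N}2^{-t}(x_{t+1}-x_t)=\sum_{t<N}(2z_{t+1}-z_t)\ge z_1+\dots+z_N-z_0.$$
On $\Pi^0(x_0)$ the left side is bounded, so $\sum_tz_t<\infty$. By monotonicity, $tz_t\to0$. Hence
$$0\le2^{-t}w_2(x_t)\le z_t\,(t+|\log_2x_0|)\to0.$$

Thus (H3‴) holds, although $[f_1,f_2]$ contains two continuous fixed points. The same example contradicts Proposition 3.1(i) of LMV. It does not affect their Theorem 2.1, since $f_1$ and $f_2$ are not comparable.
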